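\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,indentfirst}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}

\title{A Short Proof of the Stochastic Maximum Principle for Fully Coupled
Nonlinear FBS$\Delta$Es under Generalized Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

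\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the maximum principle of Niu, Moon
and Meng for fully coupled forward-backward stochastic difference equations
(FBS$\Delta$Es). The setting is theirs: a finite horizon, convex control domains,
Lipschitz $C^1$ coefficients satisfying domination-monotonicity conditions, and $C^1$
costs whose derivatives grow at most linearly. We show that the residual of the system
is, up to sign, a monotone map of one Hilbert space, and that it controls the distance
between any two processes. This one estimate yields the state, the adjoint process and
the first-order expansion of the state. The variational formula and the necessary
condition follow in a few lines, and so does the sufficient condition for convex data
and affine boundary maps. The method of continuation is not used, and the only
existence theorem needed for the proof is the contraction principle. A
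linear-quadratic (LQ) problem serves as an application.
\end{abstract}

\section{Introduction}

The stochastic maximum principle describes an optimal control through a Hamiltonian
and an adjoint equation. Kushner \cite{Ku}, Bismut \cite{Bi} and Peng \cite{P90}
developed it from Pontryagin's deterministic theory, and Peng \cite{P93} carried it
over to forward-backward systems. When such a system is fully coupled, even the
existence of a state is a difficulty. The standard answer is the method of
continuation of Hu and Peng \cite{HP}, Yong \cite{Yo} and Peng and Wu \cite{PW}, which
Yu \cite{Yu} extended to domination-monotonicity conditions.

In discrete time, Ji and Liu \cite{JL} proved a maximum principle for fully coupled
FBS$\Delta$Es under strong monotonicity. Niu, Meng, Li and Tang \cite{NMLT} proved
solvability under Yu's conditions by continuation, and the recent mean-field extension
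\cite{ZMT} follows the same route. On an infinite horizon, Chen and Zhang \cite{CZ}
use a contraction instead, which requires a large enough discount rate.

Our subject is the main result of Niu, Moon and Meng \cite[Theorems 3.3--3.5]{NMM}. It
consists of a variational formula, a necessary condition and a sufficient condition,
for convex control domains, under Yu's conditions, with coupled initial and terminal
values. Their proof has three layers. The first is the solvability and stability
theorem quoted from \cite{NMLT}, which needs separate results on forward and backward
equations, a homotopy of coefficients, and an estimate uniform along the homotopy. The
second is an exact expansion of the cost by two telescoping sums. The third is an
estimate of the Taylor remainders of the Hamiltonian and of four boundary functions
along the perturbed states. The adjoint equation is also fully coupled, and its
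solvability is used there without proof.

We write the system as $F(X,u)=0$, where $X=(x,y)$, and prove that one of
$\pm F(\cdot,u)$ is monotone and that
\begin{equation}\label{eq:intro}
\|X-\bar X\|\le K\|F(X,u)-F(\bar X,u)\|
\end{equation}
for \emph{all} adapted square-integrable $X,\bar X$, whether or not they solve the
system. This shortens the argument in three ways.
\begin{enumerate}
\item A Lipschitz monotone map satisfying \eqref{eq:intro} is bijective. So the state
exists, and no homotopy or auxiliary decoupled system has to be built.
\item Both properties pass to difference quotients. So the derivative $F_X$ is
invertible, and transposition solves the adjoint equation. No structural condition has
to be checked for that equation.
\item By \eqref{eq:intro}, the perturbed state is within $o(\eps)$ of a straight line.
So we differentiate only along fixed lines, and neither the cost expansion nor the
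remainder estimates along perturbed states are needed.
\end{enumerate}
No result of \cite{NMLT} or \cite{NMM} is used. We also obtain slightly more than
\cite{NMM}: the variational formula holds in every admissible direction, and in the
sufficient condition both boundary maps may be affine, with neither constant.

Several ingredients are known. The energy computation behind \eqref{eq:intro} is that
of \cite{HP,Yu,NMLT}. Reisinger, Stockinger and Zhang \cite{RSZ} bound the error of an
arbitrary process by its residual in their a posteriori analysis of coupled schemes,
and \cite{CZ} also obtains the expansion of the state from a stability estimate.
Lemma~\ref{lem:onto} belongs to the classical theory of Zarantonello \cite{Za} and
Minty \cite{Mi}; see \cite{Xi} on expansive maps. Keyworth \cite{Ke} uses a monotone
operator on a Hilbert space for a class of continuous-time systems, with existence
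proved by continuation. The reading of adjoint processes as Lagrange multipliers is
also classical; see \cite{Bi,BS}. Our contribution is to reduce the whole theorem,
including both solvability statements, to one estimate for one map.

Section 2 states the problem, proves \eqref{eq:intro}, and solves the state and
adjoint equations. Section 3 proves the maximum principle. Section 4 treats an LQ
problem, and Section 5 concludes.

\section{Notations and Preliminaries}

Let $\TT=\{0,\dots,N-1\}$. On a complete probability space, let
$(\cF_k)_{k=-1}^{N-1}$ be a filtration with $\cF_{-1}$ trivial, and let $w_k$ be real
$\cF_k$-measurable variables with
\[
\E[w_k\mid\cF_{k-1}]=0,\qquad \E[w_k^2\mid\cF_{k-1}]=1,\qquad k\in\TT.
\]
A process is called adapted if its value at time $k$ is $\cF_{k-1}$-measurable. We
write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean product and norm, and
$\|\cdot\|$ for the $L^2$ norm of a variable or a process. Two sets of processes are
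used.

$\bullet$ $\UU$: the adapted square-integrable controls $u=(u_k)_{k\in\TT}$ with
$u_k\in U_k$, where each $U_k\subset\R^m$ is nonempty and convex.

$\bullet$ $\cH$: the Hilbert space of adapted square-integrable processes
$X=(x_k,y_k)_{k=0}^N$ with values in $\R^n\times\R^n$, with inner product
$(X,\bar X)_\cH=\E\sum_{k=0}^N(\ip{x_k}{\bar x_k}+\ip{y_k}{\bar y_k})$.

For $X=(x,y)\in\cH$ and $k\in\TT$, put
\[
\theta_kX=(x_k,y'_{k+1},z'_{k+1}),\qquad y'_{k+1}=\E[y_{k+1}\mid\cF_{k-1}],\qquad
z'_{k+1}=\E[y_{k+1}w_k\mid\cF_{k-1}].
\]
The conditional Cauchy--Schwarz inequality gives
$\|y'_{k+1}\|,\|z'_{k+1}\|\le\|y_{k+1}\|$. For square-integrable
$\cF_{k-1}$-measurable $\alpha,\beta$, conditioning gives
\begin{equation}\label{eq:noise}
\|\alpha+\beta w_k\|^2=\|\alpha\|^2+\|\beta\|^2,\qquad
\E\ip{\alpha+\beta w_k}{y_{k+1}}=\E\big[\ip{\alpha}{y'_{k+1}}+\ip{\beta}{z'_{k+1}}\big].
\end{equation}

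The controlled system, with $\R^n$-valued coefficients, is
\begin{equation}\label{eq:state}
\left\{\begin{aligned}
x_{k+1}&=b(k,\theta_kX,u_k)+\sigma(k,\theta_kX,u_k)w_k, & x_0&=\Lambda(y_0),\\
y_k&=-f(k+1,\theta_kX,u_k), & y_N&=\Phi(x_N),
\end{aligned}\right.\qquad k\in\TT.
\end{equation}
The cost is $J(u)=j(X^u,u)$, where $X^u\in\cH$ solves \eqref{eq:state} and
\[
j(X,u)=\E\Big[\varphi(x_N)+\gamma(y_0)+\sum_{k\in\TT}l(k,\theta_kX,u_k)\Big].
\]

\begin{pro}\label{pro}
Minimize $J$ over $\UU$.
\end{pro}

For $\theta=(x,y,z)\in\R^{3n}$, write
$\Gamma(k,\theta,u)=(f(k+1,\theta,u),b(k,\theta,u),\sigma(k,\theta,u))$.

\begin{ass}\label{ass:reg}
(i) For $u\in U_k$, $\Gamma(k,\theta,u)$ and $l(k,\theta,u)$ are
$\cF_{k-1}$-measurable. The variables $\Phi(x),\varphi(x)$ are $\cF_{N-1}$-measurable,
and $\Lambda,\gamma$ are deterministic. The variables $\Gamma(k,0,0)$, $\Phi(0)$,
$\varphi(0)$ are square integrable.

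(ii) The maps $\Gamma,\Phi,\Lambda$ are $C^1$ in their Euclidean arguments, with
uniformly bounded derivatives.

(iii) The real functions $l,\varphi,\gamma$ are $C^1$. Uniformly in $\omega$, and with
$u$ restricted to $U_k$, their derivatives grow at most linearly and $l$ grows at most
quadratically.
\end{ass}

\begin{ass}\label{ass:mon}
There are a sign $\kappa\in\{1,-1\}$, constants $\mu,\nu\ge0$ of which exactly one is
positive, and bounded random matrices
$\mathsf M,\mathsf G,\mathsf A_k,\mathsf B_k,\mathsf C_k$ such that the following hold
almost surely, for all $k\in\TT$, $u\in U_k$ and $\theta,\bar\theta\in\R^{3n}$. Here
$\wh\theta=(\wh x,\wh y,\wh z)=\theta-\bar\theta$.

(i) (Domination) If $\mu>0$, then for $h=b,\sigma$,
\[
|\Lambda(y)-\Lambda(\bar y)|\le\tfrac1\mu|\mathsf M\wh y|,\qquad
|h(k,x,y,z,u)-h(k,x,\bar y,\bar z,u)|\le\tfrac1\mu|\mathsf B_k\wh y+\mathsf C_k\wh z|.
\]
If $\nu>0$, then
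\[
|\Phi(x)-\Phi(\bar x)|\le\tfrac1\nu|\mathsf G\wh x|,\qquad
|f(k+1,x,y,z,u)-f(k+1,\bar x,y,z,u)|\le\tfrac1\nu|\mathsf A_k\wh x|.
\]

(ii) (Monotonicity)
\begin{gather*}
\kappa\ip{\Lambda(y)-\Lambda(\bar y)}{\wh y}\le-\mu|\mathsf M\wh y|^2,\qquad
\kappa\ip{\Phi(x)-\Phi(\bar x)}{\wh x}\ge\nu|\mathsf G\wh x|^2,\\
\kappa\ip{\Gamma(k,\theta,u)-\Gamma(k,\bar\theta,u)}{\wh\theta}
\le-\nu|\mathsf A_k\wh x|^2-\mu|\mathsf B_k\wh y+\mathsf C_k\wh z|^2 .
\end{gather*}
\end{ass}

These are the hypotheses under which \cite{NMM} works, and $\kappa$ covers its two
monotonicity alternatives. The adaptedness of $l$ is implicit there. The bounds on
$\mathsf G,\Phi_x,\Lambda_y$ enter there through the quoted solvability theorem, which
assumes them \cite[Assumptions 3 and 4]{NMLT}, although the list printed in \cite{NMM}
asks only for linear growth of $\Phi_x,\Lambda_y$. Remark~\ref{rem:boundary} shows
that the bound on $\Phi_x$ cannot be dropped and that the bound on $\Lambda_y$ can.

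Define the \emph{residual} $F=(F^1,F^2):\cH\times\UU\to\cH$ by
\begin{equation}\label{eq:F}
\begin{aligned}
F^1_k&=y_k+f(k+1,\theta_kX,u_k), & F^1_N&=y_N-\Phi(x_N),\\
F^2_{k+1}&=b(k,\theta_kX,u_k)+\sigma(k,\theta_kX,u_k)w_k-x_{k+1},\quad
& F^2_0&=\Lambda(y_0)-x_0,
\end{aligned}
\end{equation}
where $k\in\TT$. It is Lipschitz by Assumption~\ref{ass:reg} and \eqref{eq:noise}, and
\eqref{eq:state} says that $F(X,u)=0$. Note the order: the backward equation occupies
the slot of $x$, and the forward equation the slot of $y$. By \eqref{eq:noise}, for
every $P=(r,p)\in\cH$,
\begin{equation}\label{eq:pair}
\begin{aligned}
(F(X,u),P)_\cH=\E\Big[&\sum_{k\in\TT}\ip{\Gamma(k,\theta_kX,u_k)}{\theta_kP}
+\ip{\Lambda(y_0)}{p_0}-\ip{\Phi(x_N)}{r_N}\\
&+\sum_{k=0}^N\big(\ip{y_k}{r_k}-\ip{x_k}{p_k}\big)\Big].
\end{aligned}
\end{equation}

\begin{lem}\label{lem:key}
Under Assumptions \ref{ass:reg} and \ref{ass:mon}, there is a constant $K$ with the
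following property. For $u\in\UU$ and $X,\bar X\in\cH$, the differences
$\wh X=X-\bar X$ and $\wh F=F(X,u)-F(\bar X,u)$ satisfy
\begin{equation}\label{eq:key}
-\kappa(\wh F,\wh X)_\cH\ge0,\qquad \|\wh X\|\le K\|\wh F\|.
\end{equation}
\end{lem}

\begin{proof}
A hat denotes the value at $X$ minus the value at $\bar X$. The sign $\lesssim$ hides
a constant depending only on $N,\mu,\nu$ and the Lipschitz constants. Put
$\delta=\|\wh F\|$ and define $d\ge0$ by
\[
d^2=\mu\Big(\|\mathsf M\wh y_0\|^2
+\sum_{k\in\TT}\|\mathsf B_k\wh y'_{k+1}+\mathsf C_k\wh z'_{k+1}\|^2\Big)
+\nu\Big(\|\mathsf G\wh x_N\|^2+\sum_{k\in\TT}\|\mathsf A_k\wh x_k\|^2\Big).
\]
Subtract \eqref{eq:pair} at $\bar X$ from \eqref{eq:pair} at $X$, with $P=\wh X$. The
last sum vanishes, so monotonicity gives
\begin{equation}\label{eq:d}
d^2\le-\kappa(\wh F,\wh X)_\cH\le\delta\|\wh X\|.
\end{equation}
This proves the first claim. Next, \eqref{eq:F} and \eqref{eq:noise} give
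\[
\|\wh x_0\|\le\delta+\|\wh\Lambda\|,\quad
\|\wh x_{k+1}\|\le\delta+\|\wh b_k\|+\|\wh\sigma_k\|,\quad
\|\wh y_N\|\le\delta+\|\wh\Phi\|,\quad
\|\wh y_k\|\le\delta+\|\wh f_{k+1}\|.
\]

If $\mu>0$, domination and the Lipschitz bound in $x$ give $\|\wh\Lambda\|\lesssim d$
and $\|\wh b_k\|+\|\wh\sigma_k\|\lesssim\|\wh x_k\|+d$. Forward induction yields
$\|\wh x\|\lesssim\delta+d$. Since $\Phi$ and $f$ are Lipschitz, backward induction
yields $\|\wh y\|\lesssim\delta+\|\wh x\|$.

If $\nu>0$, domination and the Lipschitz bound in $(y,z)$ give
$\|\wh\Phi\|\lesssim d$ and $\|\wh f_{k+1}\|\lesssim\|\wh y_{k+1}\|+d$. Backward
induction yields $\|\wh y\|\lesssim\delta+d$. Since $\Lambda,b,\sigma$ are Lipschitz,
forward induction yields $\|\wh x\|\lesssim\delta+\|\wh y\|$.

In both cases $\|\wh X\|\le C(\delta+d)$ for a constant $C$. By \eqref{eq:d},
$Cd\le\frac12C^2\delta+\frac12\|\wh X\|$, so we may take $K=2C+C^2$.
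\end{proof}

The following classical fact turns this estimate into existence.

\begin{lem}\label{lem:onto}
Let $T:\cH\to\cH$ be Lipschitz. If $(TX-T\bar X,X-\bar X)_\cH\ge0$ and
$\|X-\bar X\|\le K\|TX-T\bar X\|$ for all $X,\bar X$, then $T$ is bijective.
\end{lem}

\begin{proof}
Injectivity is clear. Subtracting a constant from $T$ preserves the hypotheses, so it
suffices to find a zero. Let $\lambda>0$, and let $c$ be a Lipschitz constant of
$T+\lambda I$. Expanding the square shows that $I-t(T+\lambda I)$ has squared Lipschitz
constant at most $1-2t\lambda+t^2c^2$, which is less than $1$ for small $t>0$. Its
fixed point $X_\lambda$ satisfies $TX_\lambda=-\lambda X_\lambda$. Hence
$\|X_\lambda\|\le K\lambda\|X_\lambda\|+K\|T0\|$. As $\lambda\downarrow0$, therefore,
$X_\lambda$ stays bounded and $TX_\lambda\to0$. Since
$\|X_\lambda-X_{\lambda'}\|\le K\|TX_\lambda-TX_{\lambda'}\|$, the points $X_\lambda$
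converge, and the limit is a zero of $T$.
\end{proof}

We now introduce the Hamiltonian
\[
H(k,\theta,u,p,q,r)=\ip{b(k,\theta,u)}{p}+\ip{\sigma(k,\theta,u)}{q}
+\ip{f(k+1,\theta,u)}{r}+l(k,\theta,u).
\]
For $P=(r,p)\in\cH$, write $\theta_kP=(r_k,p'_{k+1},q'_{k+1})$. Let
$H(k),H_x(k),\dots$ denote $H$ and its gradients at
$(k,\theta_kX,u_k,p'_{k+1},q'_{k+1},r_k)$. The adjoint equation along $(X,u)$ is
\begin{equation}\label{eq:adj}
\left\{\begin{aligned}
r_{k+1}&=-H_y(k)-H_z(k)w_k,\quad & r_0&=-\gamma_y(y_0)-\Lambda_y(y_0)^\top p_0,\\
p_k&=H_x(k), & p_N&=\varphi_x(x_N)-\Phi_x(x_N)^\top r_N,
\end{aligned}\right.\qquad k\in\TT.
\end{equation}
For fixed $P$, define the Lagrangian $\cL(X,u)=j(X,u)+(F(X,u),P)_\cH$. It is Lipschitz
on bounded subsets of $\cH\times\UU$ by Assumption~\ref{ass:reg}, and \eqref{eq:pair}
gives
\begin{equation}\label{eq:L}
\begin{aligned}
\cL(X,u)=\E\Big[&\sum_{k\in\TT}H(k)+\varphi(x_N)-\ip{\Phi(x_N)}{r_N}
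+\gamma(y_0)+\ip{\Lambda(y_0)}{p_0}\\
&+\sum_{k=0}^N\big(\ip{y_k}{r_k}-\ip{x_k}{p_k}\big)\Big].
\end{aligned}
\end{equation}

Fix $\xi\in\cH$ and $v\in\UU-u$, and let $\eps\downarrow0$ along the line
$(X+\eps\xi,u+\eps v)$. The difference quotients of all coefficients converge almost
surely. By the mean value theorem, those of $\Gamma,\Phi,\Lambda$ are dominated in
$L^2$, and those of $l,\varphi,\gamma$ in $L^1$. Dominated convergence and
\eqref{eq:noise} give
\begin{align}
F(X+\eps\xi,u+\eps v)&=F(X,u)+\eps(F_X\xi+F_uv)+o(\eps)\quad\text{in }\cH,
\label{eq:dF}\\
\cL(X+\eps\xi,u+\eps v)&=\cL(X,u)+\eps(\cL_X,\xi)_\cH
+\eps\,\E\sum_{k\in\TT}\ip{H_u(k)}{v_k}+o(\eps).\label{eq:dL}
\end{align}
Here $F_X\xi+F_uv$ is the termwise linearization of \eqref{eq:F}, so $F_X$ is a
bounded linear operator on $\cH$. Moreover $\cL_X=j_X+F_X^\top P$, where $j_X\in\cH$ is
the gradient of $j$ in $X$ and $F_X^\top$ is the Hilbert adjoint of $F_X$. We do not
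need Fr\'echet differentiability of $F$.

\begin{lem}\label{lem:solv}
Under Assumptions \ref{ass:reg} and \ref{ass:mon}, for every $u\in\UU$ the system
\eqref{eq:state} has a unique solution $X^u\in\cH$. At $(X^u,u)$, the operator $F_X$
is invertible, and \eqref{eq:adj} is equivalent to $\cL_X=0$ and has a unique solution
$P\in\cH$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:key}, Lemma~\ref{lem:onto} applies to $-\kappa F(\cdot,u)$. This
gives $X^u$. Next apply \eqref{eq:key} to $X^u+\eps\xi$ and $X^u$, divide by $\eps^2$
and $\eps$ respectively, and let $\eps\downarrow0$. We get
\[
-\kappa(F_X\xi,\xi)_\cH\ge0,\qquad\|\xi\|\le K\|F_X\xi\|.
\]
By Lemma~\ref{lem:onto} again, $F_X$ has a bounded inverse, and hence so does
$F_X^\top$. Finally, we read off the components of $\cL_X$ from \eqref{eq:L}, using
\eqref{eq:noise} for those in $y_{k+1}$. For $k\in\TT$,
\begin{align*}
\cL_{x_k}&=H_x(k)-p_k, & \cL_{x_N}&=\varphi_x(x_N)-\Phi_x(x_N)^\top r_N-p_N,\\
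\cL_{y_{k+1}}&=H_y(k)+H_z(k)w_k+r_{k+1}, &
\cL_{y_0}&=\gamma_y(y_0)+\Lambda_y(y_0)^\top p_0+r_0.
\end{align*}
So \eqref{eq:adj} is the equation $\cL_X=0$, that is, $F_X^\top P=-j_X$. It has
exactly one solution.
\end{proof}

\section{Stochastic maximum principle for the coupled
\texorpdfstring{FBS$\Delta$E}{FBSDeltaE} system}

Let $u^*\in\UU$, with state $X^*$ and adjoint process $P^*=(r^*,p^*)$. A star marks
evaluation along these processes, and from now on $\cL$ is formed with $P=P^*$. Since
$F(X^u,u)=0$, we have $J(u)=\cL(X^u,u)$ for every $u\in\UU$.

\begin{thm}[Variational formula]\label{thm:var}
Under Assumptions \ref{ass:reg} and \ref{ass:mon}, for all $u^*,u\in\UU$,
\begin{equation}\label{eq:var}
\lim_{\eps\downarrow0}\frac{J(u^*+\eps(u-u^*))-J(u^*)}{\eps}
=\E\sum_{k\in\TT}\ip{H_u^*(k)}{u_k-u_k^*}.
\end{equation}
\end{thm}

\begin{proof}
Put $v=u-u^*$ and $u^\eps=u^*+\eps v$, and let $X^\eps$ be the state of $u^\eps$.
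Choose $\xi=-F_X^{-1}F_uv$, with derivatives at $(X^*,u^*)$. By \eqref{eq:dF},
$F(X^*+\eps\xi,u^\eps)=o(\eps)$, whereas $F(X^\eps,u^\eps)=0$. Lemma~\ref{lem:key}
therefore gives $\|X^\eps-X^*-\eps\xi\|=o(\eps)$. As $\cL$ is Lipschitz on bounded
sets,
\[
J(u^\eps)=\cL(X^\eps,u^\eps)=\cL(X^*+\eps\xi,u^*+\eps v)+o(\eps).
\]
Now apply \eqref{eq:dL}, in which $\cL_X=0$ by Lemma~\ref{lem:solv}.
\end{proof}

When $u$ differs from $u^*$ at a single time, \eqref{eq:var} is
\cite[Theorem 3.3]{NMM}. The next result is \cite[Theorem 3.4]{NMM}.

\begin{thm}[Necessary condition]\label{thm:nec}
Under Assumptions \ref{ass:reg} and \ref{ass:mon}, let $u^*$ be optimal for
Problem~\ref{pro}. Then for all $k\in\TT$ and $a\in U_k$,
\[
\ip{H_u^*(k)}{a-u_k^*}\ge0\qquad\text{a.s.}
\]
\end{thm}

\begin{proof}
The variable $\eta=\ip{H_u^*(k)}{a-u_k^*}$ is integrable. It is
$\cF_{k-1}$-measurable, being a limit of difference quotients of $H$ within $U_k$.
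Replace $u_k^*$ by $a$ on $\{\eta<0\}$ and leave $u^*$ unchanged otherwise. The new
control is admissible, so \eqref{eq:var} and optimality give
$\E[\eta\mathbf 1_{\{\eta<0\}}]\ge0$. Hence $\eta\ge0$ a.s.
\end{proof}

The sufficient condition below contains \cite[Theorem 3.5]{NMM}, where one boundary
map is linear and the other is constant.

\begin{thm}[Sufficient condition]\label{thm:suf}
Under Assumptions \ref{ass:reg} and \ref{ass:mon}, let $u^*\in\UU$. Suppose that,
almost surely and for every $k\in\TT$,
\begin{enumerate}
\item[(i)] $\Phi$ and $\Lambda$ are affine;
\item[(ii)] $\varphi$ and $\gamma$ are convex;
\item[(iii)] $(\theta,u)\mapsto H(k,\theta,u,p^{\prime*}_{k+1},q^{\prime*}_{k+1},r_k^*)$
is convex on $\R^{3n}\times U_k$;
\item[(iv)] $u_k^*$ minimizes
$H(k,\theta_kX^*,\cdot,p^{\prime*}_{k+1},q^{\prime*}_{k+1},r_k^*)$ over $U_k$.
\end{enumerate}
Then $u^*$ is optimal for Problem~\ref{pro}.
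\end{thm}

\begin{proof}
By \eqref{eq:L} and (i)--(iii), $\cL$ is convex on $\cH\times\UU$. Its increment along
a segment is thus at least its initial derivative. By \eqref{eq:dL} with $\cL_X=0$,
every $u\in\UU$ satisfies
\[
J(u)-J(u^*)=\cL(X^u,u)-\cL(X^*,u^*)\ge\E\sum_{k\in\TT}\ip{H_u^*(k)}{u_k-u_k^*}.
\]
Each term is nonnegative by (iv) and the convexity of $U_k$.
\end{proof}

This completes the proof of the maximum principle. The following remark only compares
Assumption~\ref{ass:reg}(ii) with the growth condition printed in \cite{NMM}.

\begin{rem}\label{rem:boundary}
(a) \emph{Linear growth of $\Phi_x$ is not enough.} Take $N=n=1$, $b=f=\Lambda=0$,
$\sigma=1$ and $\Phi(x)=x|x|$, with $\E|w_0|^3=\infty$. Assumption~\ref{ass:mon} holds
with $\kappa=\mu=1$ and zero matrices. But $y_1=w_0|w_0|\notin L^2$ and $z_1'=\infty$,
so the control problem is not defined.

(b) \emph{Unique solvability of \eqref{eq:state} and \eqref{eq:adj}, and Theorems
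\ref{thm:var}--\ref{thm:suf}, hold without any bound on $\Lambda_y$.} If $\mu>0$, the
bound follows from domination, so let $\nu>0$. Given $R>0$, take a smooth compactly
supported $\chi:\R^n\to[0,1]$ equal to $1$ for $|y|\le R+1$. Take a convex $C^2$
function $\psi$ that vanishes for $|y|\le R$ and whose Hessian is bounded, and positive
definite for $|y|>R$. Put $\Lambda_R=\chi\Lambda-\kappa c\nabla\psi$. For large $c$,
the term $c\nabla^2\psi$ dominates $\Lambda(\nabla\chi)^\top$ on the compact support
of $\nabla\chi$. Then $\Lambda_R$ satisfies both assumptions, and it equals $\Lambda$
for $|y|\le R$.

Let $u$ range over a bounded subset of $\UU$. Define $\bar X=(0,\bar y)$ by the
backward recursion $F^1(\bar X,u)=0$, and take $R>\sup_u|\bar y_0|$. Let $X$ be any
state for $\Lambda$ or for $\Lambda_R$. In the proof of Lemma~\ref{lem:key} we now
have $\wh F^1=0$, and $\delta=\|F(\bar X,u)\|$ is bounded independently of $u$ and $R$.
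That proof gives $d^2\le\delta\|\wh y\|$ and $\|\wh y\|\lesssim d$, with no use of a
Lipschitz constant of the initial map. So $|y_0|$ is bounded independently of $u$ and
$R$. For large $R$, the two systems therefore have the same states, costs and adjoint
equations for these controls. This suffices, because each proof above uses one segment
of controls at a time.
\end{rem}

\section{Application in linear quadratic problem}

Let $U_k=\R^m$ and $a\in\R^n$, and consider the system
\[
\left\{\begin{aligned}
x_{k+1}&=A_kx_k-Q_ky'_{k+1}+C_{1k}u_k+(B_k^\top x_k-L_kz'_{k+1}+C_{2k}u_k)w_k,\\
y_k&=A_k^\top y'_{k+1}+B_kz'_{k+1}+A_{1k}x_k+C_{3k}u_k,\\
x_0&=a-N_0y_0,\qquad y_N=N_1x_N,
\end{aligned}\right.
\]
with costs $\varphi(x)=\frac12\ip{M_Nx}{x}$, $\gamma(y)=\frac12\ip{M_0y}{y}$ and
\[
l(k,\theta,u)=\tfrac12\big(\ip{D_kx}{x}+\ip{R_ky}{y}+\ip{S_kz}{z}+\ip{C_{4k}u}{u}\big).
\]
This is the energy storage model of \cite[Section 4]{NMM} with an added initial level
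$a$. For $a=0$, the zero control is optimal under the assumption below.

\begin{ass}\label{ass:lq}
All matrices are bounded. The running coefficients are adapted, $N_0,M_0$ are
deterministic, and $N_1,M_N$ are $\cF_{N-1}$-measurable. The matrices
$Q_k$, $L_k$, $D_k$, $R_k$, $S_k$, $N_0$, $N_1$, $M_0$, $M_N$, $A_{1k}+A_{1k}^\top$
and $C_{4k}-cI$ are symmetric and positive semidefinite, for some constant $c>0$.
\end{ass}

The example in \cite{NMM} does not list the boundedness of $N_1,M_N$ or the sign
condition on $A_{1k}$. We need them to meet Assumptions \ref{ass:reg} and
\ref{ass:mon}.

\begin{thm}
Under Assumption~\ref{ass:lq}, the LQ problem has a unique optimal control. It is the
only $u\in\UU$ whose adjoint process $(r,p)$, given by \eqref{eq:adj}, satisfies
\begin{equation}\label{eq:lq}
u_k=C_{4k}^{-1}\big(C_{3k}^\top r_k-C_{1k}^\top p'_{k+1}-C_{2k}^\top q'_{k+1}\big),
\qquad k\in\TT.
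\end{equation}
\end{thm}

\begin{proof}
Assumption~\ref{ass:reg} is clear, and
\[
\ip{\Gamma(k,\theta,u)-\Gamma(k,\bar\theta,u)}{\wh\theta}
=-\ip{A_{1k}\wh x}{\wh x}-\ip{Q_k\wh y}{\wh y}-\ip{L_k\wh z}{\wh z}.
\]
So Assumption~\ref{ass:mon} holds with $\kappa=1$, $\nu=0$, a small $\mu>0$,
$\mathsf M=N_0^{1/2}$ and $\mathsf B_ky+\mathsf C_kz=(Q_k^{1/2}y,L_k^{1/2}z)$. Since
$F$ is affine and $F_X$ is invertible, $u\mapsto X^u$ is affine and continuous. Hence
$J$ is a continuous, strongly convex quadratic functional on the Hilbert space $\UU$,
and it has a unique minimizer. Equation \eqref{eq:lq} says that $H_u(k)=0$. This is
necessary for optimality by Theorem~\ref{thm:nec} and sufficient by
Theorem~\ref{thm:suf}.
\end{proof}

\section{Conclusion}

Under Assumptions \ref{ass:reg} and \ref{ass:mon}, the maximum principle of \cite{NMM}
rests on the pairing identity \eqref{eq:pair}. Tested against a difference of two
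processes, it gives the residual estimate, which solves the state and adjoint equations
and linearizes the state. Tested against the adjoint process, it gives the Lagrangian,
from which both optimality conditions follow. Domination and monotonicity enter only
through Lemma~\ref{lem:key}. The same proof therefore works under
Assumption~\ref{ass:reg} and any other hypothesis that implies \eqref{eq:key}.

\begin{thebibliography}{99}\small

\bibitem{BS} J. Backhoff and F. Silva, Some sensitivity results in stochastic optimal
control: a Lagrange multiplier point of view, arXiv:1404.0586.

\bibitem{Bi} J.-M. Bismut, An introductory approach to duality in optimal stochastic
control, \emph{SIAM Rev.} 20 (1978), 62--78.

\bibitem{CZ} R. Chen and Q. Zhang, Fully coupled nonlinear forward-backward stochastic
difference equations: spectral contraction and infinite-horizon maximum principle,
arXiv:2609.11354.

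\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential
equations, \emph{Probab. Theory Related Fields} 103 (1995), 273--283.

\bibitem{JL} S. Ji and H. Liu, Maximum principle for stochastic optimal control problem
of forward-backward stochastic difference systems, arXiv:1812.11283.

\bibitem{Ke} M. Keyworth, A class of coupled forward-backward systems under general
filtrations, arXiv:2611.27662.

\bibitem{Ku} H. J. Kushner, Necessary conditions for continuous parameter stochastic
optimization problems, \emph{SIAM J. Control} 10 (1972), 550--565.

\bibitem{Mi} G. J. Minty, Monotone (nonlinear) operators in Hilbert space,
\emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{NMLT} Z. Niu, Q. Meng, X. Li and M. Tang, Fully coupled nonlinear
FBS$\Delta$Es: solvability and LQ control insights, arXiv:2410.01749.

\bibitem{NMM} Z. Niu, J. Moon and Q. Meng, Stochastic maximum principle for fully
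coupled nonlinear FBS$\Delta$Es under generalized monotonicity and LQ control
applications, arXiv:2507.20075.

\bibitem{P90} S. Peng, A general stochastic maximum principle for optimal control
problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.

\bibitem{P93} S. Peng, Backward stochastic differential equations and applications to
optimal control, \emph{Appl. Math. Optim.} 27 (1993), 125--144.

\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential
equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999),
825--843.

\bibitem{RSZ} C. Reisinger, W. Stockinger and Y. Zhang, A posteriori error estimates
for fully coupled McKean--Vlasov forward-backward SDEs, arXiv:2007.07731.

\bibitem{Xi} T. Xiang, Notes on expansive mappings and a partial answer to Nirenberg's
problem, \emph{Electron. J. Differential Equations} 2013, No. 02, 1--16.

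\bibitem{Yo} J. Yong, Finding adapted solutions of forward-backward stochastic
differential equations: method of continuation, \emph{Probab. Theory Related Fields}
107 (1997), 537--572.

\bibitem{Yu} Z. Yu, On forward-backward stochastic differential equations in a
domination-monotonicity framework, \emph{Appl. Math. Optim.} 85 (2022).

\bibitem{Za} E. H. Zarantonello, \emph{Solving functional equations by contractive
averaging}, Technical Report 160, Mathematics Research Center, Madison, 1960.

\bibitem{ZMT} Y. Zheng, Q. Meng and M. Tang, Fully coupled nonlinear mean-field
FBS$\Delta$Es: solvability and an LQ buffer-adjustment illustration, arXiv:2610.02467.

\end{thebibliography}
\end{document}
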